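# Submodular Orienteering with Time Windows on a Fixed Network

Claude

*Autonomous unpublished manuscript*

## Abstract

A vehicle moves in a network $H$ and serves requests, each of which has a site and a time window. The goal is to maximize a monotone submodular function $f$ of the requests served. The known approximation ratios for this problem grow with the number of requests. We ask what ratio is achievable when $H$ is fixed and everything else is arbitrary, and we answer this for every connected graph $H$ with at least two nodes.

Let $\tau$ be the largest number of nodes in a subtree of $H$ of maximum degree at most three. For integer valued $f$ given by a value oracle, the best polynomial time ratio on $H$ is $\Theta(\log\tau)$, with absolute constants. The algorithm is deterministic, allows asymmetric lengths and service times, and runs in time $N^{O(\log^5\tau)}$ on inputs of size $N$. The lower bound counts oracle queries and needs no complexity assumption.

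Two consequences follow in the same model. If the requests occupy $w\ge2$ sites of a directed graph, there is an $O(\log w)$ approximation in time polynomial for fixed $w$, and this is tight even on a line. A class of networks admits a polynomial time constant factor approximation if and only if its simple paths have bounded length.

## 1 Introduction

Chekuri and Pál [6] introduced submodular orienteering with time windows (SOP-TW) and gave a logarithmic approximation in quasi-polynomial time. Their recursive greedy algorithm halves the optimal walk repeatedly, and each level of halving adds one to the ratio. Belgi and Nutov [3] recently obtained a logarithmic ratio in polynomial time. In both results the logarithm is that of the number of requests served.

The formulation in [6] identifies requests with nodes, so a single parameter measures both the map and the workload. In applications these are separate. A road network, or the set of configurations of a machine, stays the same while requests accumulate over a longer and longer horizon. Without time windows, a walk need only pass through each site a bounded number of times. With time windows it may have to cross the same network arbitrarily often. Must the ratio then grow with the workload? If not, which property of the network determines it?

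In this paper we show that one parameter of the network determines the ratio up to a constant factor. We first define the problem.

**SOP-TW on a network:** A *network* is a connected undirected graph $H=(V,E)$ with at least two nodes. An instance on $H$ gives each edge a length in each direction, and specifies nodes $s,t$ and a budget $B$. A length above $B$ forbids a direction, so directed graphs are included. There is a set $\mathcal R$ of $n$ requests. Each has a site in $V$, a time window and a service time, and many requests may share a site. All these numbers are non-negative integers.

A *route* is a timed sequence of steps. A step traverses an edge, waits for an integer time, or serves a request at its site, beginning within its window. We seek an $s$-$t$ route inside $[0,B]$ that maximizes $f$ of the set of requests served, and we assume that some $s$-$t$ route fits. Here $f:2^{\mathcal R}\to\mathbb Z_{\ge0}$ is monotone and submodular, has $f(\emptyset)=0$, and is given by a value oracle. The input size $N$ counts the bits of the instance and of $f(\mathcal R)$. The problem of [6] is the case of one request per node and zero service times.

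**Results:** A tree is *subcubic* if its maximum degree is at most three. Let $\tau=\tau(H)$ be the largest number of nodes in a subcubic tree that is a subgraph of $H$.

**Theorem 1.1** *The following hold for SOP-TW with integer valued monotone submodular rewards in the value oracle model.*

*(a) A deterministic algorithm achieves ratio $O(\log\tau)$ in time $N^{O(\log^5\tau)}$ on every network.*

*(b) For every network $H$ there is $c>0$ such that no randomized algorithm making at most $\exp(n^c)$ queries achieves a ratio below $(\log\tau)/20$ on $H$. This holds even with symmetric lengths, zero service times, and all numbers bounded by a polynomial in $n$ that depends on $H$.*

The running time is polynomial for each fixed network and is always quasi-polynomial. For comparison, the ratio in [3] is $O(\log n)$, and the trade-off in [6] gives $O(\log n/\log\log n)$ in quasi-polynomial time. Both are unbounded on a fixed network. Confining the vehicle to the best of $w$ sites removes the dependence on $n$ but can lose a factor of $w$.

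Theorem 1.1 gives $\Theta(\log w)$ on both the path and the clique with $w$ nodes. It gives $\Theta(d)$ on a complete tree of depth $d$, for any arity of at least two. When $\tau$ is polynomial in $n$, it does not improve the earlier upper bounds.

The algorithm rests on two facts. First, a constant fraction of any route can be decomposed in $O(\log\tau)$ levels, if one level may cut a route at *all* its visits to a node. Second, such a level adds only a constant to the ratio, although it has an unbounded number of pieces with unknown starting times.

**Related Work:** Rohwedder and Zenklusen [14] and Rohwedder [13] obtained the polynomial time ratios $O(n^\epsilon)$ and $n^{o(1)}$ for submodular orienteering before the logarithmic bound of [3]. For additive rewards and one window per customer, Zhao and Xiao [18] give an $O(\sqrt{\log n/\log\log n})$ approximation, which is tight unless NP has subexponential time algorithms. Chekuri and Kumar [5] bound the number of distinct windows instead of the network. Buchin *et al.* [4] study additive rewards on restricted graph classes.

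Our decomposition is an average case relative of Simon's factorization forests [16]. We analyze it by counting records of a random order, as is done for treaps [15] and least-element lists [8]. The latter also appear in [13]. Czerwiński, Nadara and Pilipczuk [9] relate subcubic subtrees to treedepth.

Section 3.2 is one level of the multiway recursive greedy algorithm of [6]. Section 3.3 adapts the stack algorithm for interval scheduling [2], in the submodular form of Chekuri and Quanrud [7]. Section 3.4 uses a shifted grid, as in [1, 18], and charges for revising a solution, as [3] does in a different way.

The lower bound iterates the symmetry gap technique of [12, 17]. Nested constructions on trees underlie the hardness results in [10, 11, 18].

## 2 Preliminaries

As an argument of $f$, a route or a collection of routes stands for the set of requests it serves. We write $f_X(A)=f(X\cup A)-f(X)$ and use the following standard properties throughout.

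**Fact 2.1** *The function $f_X$ is monotone, submodular and subadditive, and $f_X(A)$ does not increase as $X$ grows. Moreover, $f_X(A)\le f_X(P)+f_{X\cup P}(A)$ for every $P$.*

To *drop* a request from a route is to replace its service by waiting. When we concatenate routes we insert waiting between them as needed.

An *$\alpha$-solver* for a class $\mathcal C$ of routes is a deterministic procedure with the following behavior. It receives nodes $u,v$, times $a,b$ with $a+\mathrm{dist}(u,v)\le b$, and a set $X$. It returns a $u$-$v$ route $P$ inside $[a,b]$ such that $\alpha f_X(P)\ge f_X(O)$ for every $u$-$v$ route $O\in\mathcal C$ inside $[a,b]$. The route $P$ need not belong to $\mathcal C$. When a procedure called with the set $X$ returns $P$, we call $f_X(P)$ its *gain*.

The gain of a solver need not be monotone in $b$. Binary search still applies, by maintaining a time that fails and a later time that passes.

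**Fact 2.2** *Given any test on the integers of $[b_0,b_1]\subseteq[0,B]$, a search with $O(\log(B+2))$ evaluations either reports failure or returns a time that passes. If all times in $[b^*,b_1]$ pass, where $b_0\le b^*\le b_1$, it returns a time at most $b^*$.*

**Height:** A route has *height* $0$ if it has at most one service step. It has height at most $i+1$ if it is a concatenation of routes of height at most $i$, and either

- there are at most three of them, or
- all of them start and end at one node $v$.

In the second case the concatenation is a *flower* at $v$, and the parts are its *petals*. There is no bound on the number of petals.

We write $\log$ for the logarithm to base 2, and $|T|$ for the number of nodes of a tree $T$.

## 3 The Algorithm

We first show that half of the optimum is attained at height $d=O(\log\tau)$. We then build a solver for each height from the solver for the previous one. The difficult case is a flower, which we handle as follows.

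- Run a crude algorithm, and use its progress to rescale time so that the remaining value of any petal is bounded in terms of its length.
- Cut the rescaled axis by a grid, and fill the cells recursively and greedily.
- Replace some cells to recover petals that cross the grid, paying a penalty proportional to the length replaced.

The crude algorithm alone would multiply the ratio by a constant at each height. The other two steps make the loss additive.

### 3.1 Routes of Small Height

Let $T$ be a subcubic tree and $v\in T$. The *branches* at $v$ are the components of $T-v$. Let $\lambda(v)$ be the size of the smallest branch if $v$ has degree three, and $0$ otherwise. Thus $\lambda(v)\le|T|/3$.

A subcubic tree $T$ in a connected graph $C$ is *stable* if every component $C'$ of $C-T$ has a stable tree $T'$ such that

$$\lambda(v)\ge \tfrac23|T'|\quad\text{for every } v\in T \text{ adjacent to } C'. \tag{1}$$

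A spanning subcubic tree is stable vacuously. Since $C$ is connected, (1) implies $|T'|\le|T|/2$.

**Proposition 3.1** *A stable tree of $H$ can be found in time $|V|^{O(\log\tau)}$.*

**Proof.** Suppose a subcubic tree $T'\subseteq C'$ violates (1) at $v$. Join $v$ to $T'$ by a path through $C'$ that meets $T'$ only in its last node $u$. At each of $u$ and $v$, delete the smallest branch if the node had degree three. The result is a subcubic tree with at least $|T|-\lambda(v)+\frac23|T'|>|T|$ nodes.

The procedure $\mathrm{Grow}(C,c)$ starts with a single node $T$ and repeats the following while $|T|\le c$. It computes $T'=\mathrm{Grow}(C',|T|/2)$ for each component $C'$ of $C-T$. If (1) is violated, it enlarges $T$ as above. Otherwise it stops.

By induction, the returned tree is stable or has more than $c$ nodes. Indeed, when (1) holds, each $T'$ has at most $|T|/2$ nodes and is therefore stable. We call $\mathrm{Grow}(H,\infty)$. Each call makes at most $|V|^2$ recursive calls, and the parameter $c$ at depth $j\ge1$ is at most $\tau/2^j$. □

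Given a ranking of the nodes, a *record* of a walk is a node that outranks all nodes visited before its first visit.

**Lemma 3.2** *If a connected graph $C$ has a stable tree with $k$ nodes, there is a random ranking of its nodes under which every fixed walk has at most $1+4\log k$ records in expectation.*

**Proof.** We use induction on $k$. Let $T$ be the stable tree and set $\mu(v)=\max\{1,\lambda(v)^2\}$. Root $T$ anywhere. A node $v$ of degree three is the lowest common ancestor of at least $\lambda(v)^2$ unordered pairs of nodes. Hence $\mu(T)\le k+\binom k2\le k^2$.

Rank the nodes of $T$ above all others. Order them by independent exponential variables of rates $\mu(v)$, with the smallest ranked highest. Rank each component of $C-T$ recursively, and interleave the components arbitrarily.

Let $v_1,v_2,\dots$ be the distinct nodes of $T$ on the walk, in order of first visit. Once the walk reaches $v_1$, only these nodes can be records. The expected number of records among them is

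$$\sum_i\frac{\mu(v_i)}{\mu(v_1)+\dots+\mu(v_i)}\le 1+\ln\frac{k^2}{\mu(v_1)}. \tag{2}$$

This suffices if the walk starts in $T$.

Otherwise it starts in a component whose stable tree has $k'\le k/2$ nodes. By induction it has at most $1+4\log k'$ records in expectation before reaching $T$. If it reaches $T$, then $\mu(v_1)\ge(2k'/3)^2$ by (1). Since $k/k'\ge2$, the bound (2) is at most

$$1+2\ln\tfrac32+2\ln(k/k')\le4\log(k/k').$$

Adding the two bounds completes the induction. □

**Lemma 3.3** *If $H$ has a stable tree with $k$ nodes, some feasible route of height at most $d=2\lfloor4+16\log k\rfloor$ has value at least $\mathrm{OPT}/2$.*

**Proof.** Take an optimal route that serves no request twice. Let step $i$ lead from $v_{i-1}$ to $v_i$, where these nodes may be equal. Draw the ranking of Lemma 3.2 and put $\rho=1+4\log k$.

We cut the route in rounds. In each round, for each current segment with at least two steps, let $z$ be the highest ranked node at an interior position. Cut the segment at all interior occurrences of $z$. This produces a prefix, a possibly empty flower at $z$, and a suffix. The prefix, the suffix and the individual petals are the segments of the next round. One round therefore accounts for at most two levels of height.

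Fix step $i$. Every node $z$ used to cut a segment containing this step is a record of $v_i,v_{i+1},\dots$ or of $v_{i-1},v_{i-2},\dots$. Both sequences are walks in $H$. These nodes $z$ are distinct, since after a cut $z$ is interior to none of the resulting segments. So the expected number of rounds needed to isolate step $i$ is at most $2\rho$. By Markov's inequality, it is isolated after $\lfloor4\rho\rfloor$ rounds with probability at least $1/2$.

Stop after that many rounds, and drop the requests whose service steps are not isolated. Every segment now has height $0$, so the route has height at most $d$.

Give each request the weight equal to its marginal value in the order of the optimal route. These weights sum to $\mathrm{OPT}$, and by submodularity any subset has value at least its weight. The expected weight retained is at least $\mathrm{OPT}/2$. □

For the rest of Section 3, fix $d$ from Proposition 3.1 and Lemma 3.3, and set $M=111d$. Since $k\le\tau$, both are $O(\log\tau)$.

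### 3.2 Short Concatenations

**Lemma 3.4** *An $\alpha$-solver for $\mathcal C$ yields a $((1+1/M)\alpha+1)$-solver for concatenations of at most $M^3$ routes of $\mathcal C$. It uses $N^{O(M^3)}$ calls and other operations.*

**Proof.** Enumerate the number $m\le M^3$ of parts, their end nodes $u=v_0,\dots,v_m=v$, and targets $g_1,\dots,g_m$. Each target is $0$ or a number $(1+1/M)^e\le f(\mathcal R)$ with integer $e\ge0$.

Start with $a_0=a$ and $X_0=X$. For $j=1,\dots,m$, use Fact 2.2 to search for a time $a_j\in[a_{j-1}+\mathrm{dist}(v_{j-1},v_j),b]$ at which the solver, called with $(v_{j-1},v_j,a_{j-1},a_j,X_{j-1})$, returns a route $P_j$ of gain at least $g_j/\alpha$. Set $X_j=X_{j-1}\cup P_j$. Abandon the trial if a search fails or its range is empty. Return the best concatenation $P=P_1\cdots P_m$ found. The trial $m=1$, $g_1=0$ always succeeds.

Let $O=O_1\cdots O_m$ be a competing route. Consider the trial with its end nodes in which each $g_j$ is the largest target not exceeding $f_{X_{j-1}}(O_j)$. Inductively, every search succeeds and $a_j$ is no later than the end of $O_j$. Since $f$ is integer valued, $f_{X_{j-1}}(O_j)\le(1+1/M)g_j$. Therefore

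$$f_X(O)\le f_X(P)+\sum_jf_{X_{j-1}}(O_j)\le f_X(P)+(1+1/M)\,\alpha f_X(P).\qquad\square$$

We call this solver $\mathrm{Chain}$ and let $\beta$ be an integer upper bound on its ratio. We let it also try every single request, so its gain is at least that of any competing route of height $0$.

### 3.3 Rescaling Time

In this section and the next we construct a solver for flowers with petals in $\mathcal C$. Fix its node $v$ and interval $[a,b]$, and write $f$ for $f_X$. All routes in these two sections start and end at $v$. We write $\mathrm{Chain}(p,q,Y)$ for a call on the interval $[p,q]$ with the set $X\cup Y$.

**Lemma 3.5** *With polynomially many calls to $\mathrm{Chain}$, we can compute a set $S$, a route $P_0$ and a nondecreasing function $\gamma\ge0$ on the integers of $[a,b]$ such that*

$$f(S)\le2\gamma(b)\quad\text{and}\quad f(P_0)\ge\gamma(b).$$

*Every $I\in\mathcal C$ inside $[p,q]\subseteq[a,b]$ satisfies $f_S(I)\le2\beta(\gamma(q)-\gamma(p))$. For routes of height $0$, this holds with $1$ in place of $\beta$.*

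**Proof.** We maintain routes $J_1,\dots,J_m$, times $a=q_0\le\dots\le q_m$ and numbers $0=y_0<\dots<y_m$, starting with $m=0$. Let $S=\bigcup_iJ_i$ and $\gamma(x)=\max\{y_i:q_i\le x\}$.

In one round, for each $p\in\{q_0,\dots,q_m\}$, search for $q\in[q_m,b]$ such that $J=\mathrm{Chain}(p,q,S)$ has gain

$$g>2(y_m-\gamma(p)).$$

If all searches fail, stop. Otherwise take the result with the smallest $q$, and set $J_{m+1}=J$, $q_{m+1}=q$ and $y_{m+1}=\gamma(p)+g$.

Each successful round adds a new request to $S$, so there are at most $n$ of them. Since $y_{m+1}-y_m>g/2$ and the gains sum to $f(S)$, we get $f(S)\le2\gamma(b)$.

By induction, each $y_i$ is the total gain of some listed routes that can be concatenated inside $[a,q_i]$. The value of this concatenation is at least their total gain. The last $y_i$ thus gives $P_0$.

Now let $I$ lie inside $[p,q]$. Consider the first round that stops or selects a time later than $q$. At its start $q_m\le q$, the function $\gamma$ has its final values on $[a,q]$, and $y_m=\gamma(q)$. Let $p'$ be the largest listed time not exceeding $p$, so that $\gamma(p')=\gamma(p)$.

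If $I$ violated its bound for the final $S$, it would also do so for the current $S$. The test from $p'$ would then pass at every time in $[q,b]$. By Fact 2.2 the round would select a time at most $q$, a contradiction. □

If $\gamma(b)=0$, every competing flower has value zero and we are done. Otherwise let $L=3\gamma(b)$ and define

$$\varphi(x)=2\gamma(x)+\gamma(b)\frac{x-a}{b-a+1}.$$

This is a strictly increasing map into $[0,L]$. We identify a petal that starts at time $p$ and ends at time $q$ with the interval $I=[\varphi(p),\varphi(q)]$, of length $|I|$. The petals of a flower have disjoint interiors, and Lemma 3.5 gives

$$f_Y(I)\le\beta|I|\quad\text{for all }Y\supseteq S. \tag{3}$$

A route *lies in* a real interval $W$ if $\varphi$ maps its starting and ending times into $W$. Routes lying in intervals of positive length with disjoint interiors can be concatenated. Let $\mathrm{Chain}(W,Y)$ call $\mathrm{Chain}$ between the first and last times mapped into $W$. It returns the empty route if there are no such times.

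For a route $Q$ lying in $W$ and $Y\supseteq S$, let $\mathrm{Trim}(Q,W,Y)$ drop requests from $Q$ one at a time until $f_Y(Q)\le2|W|$. By the last part of Lemma 3.5, each drop loses at most $|W|$. Hence

$$\text{if Trim drops anything, its output has gain greater than }|W|. \tag{4}$$

### 3.4 Recursive Greedy with Repairs

For every integer $j$ let $\delta_j=M^{j-1}L/n$. Let $K$ be least with $\delta_K\ge L$, so that $M^K<M^2n$. For a shift $\theta\in\{0,\delta_0,2\delta_0,\dots,\delta_K-\delta_0\}$, define the nested grids $G_j=\theta+\delta_j\mathbb Z$.

The procedure $\mathrm{Fill}(W,j,Y)$ receives an interval $W$ of length at most $\delta_j$ and a set $Y\supseteq S$. The grid $G_{j-1}$ divides $W$ into at most $M+1$ *cells*. The *marks* of $W$ are its endpoints and its points of $G_{j-4}$.

A *plan* $\pi$ consists of a possibly empty set $U_\pi$ of cells and a partition of their union into intervals whose endpoints are marks. Each interval is labeled *direct* or *recursive*, and each recursive interval must be contained in one cell. There are $2^{O(M^4)}$ plans. We write $|U_\pi|$ for the total length of the cells in $U_\pi$.

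**Algorithm:** $\mathrm{Fill}(W,j,Y)$

1. If $j=0$, return the empty route.
2. For the cells $W_1,W_2,\dots$ from left to right, set $P_i\leftarrow\mathrm{Fill}(W_i,j-1,Y\cup P_1\cup\dots\cup P_{i-1})$. Let $P=\bigcup_{i\ge1}P_i$.
3. For each plan $\pi$ do
   - (a) $A_\pi\leftarrow\emptyset$.
   - (b) For each interval $Z$ of $\pi$ from left to right, let $Y'=Y\cup P\cup A_\pi$. If $Z$ is recursive, add $\mathrm{Fill}(Z,j-1,Y')$ to $A_\pi$. If $Z$ is direct, add $\mathrm{Trim}(\mathrm{Chain}(Z,Y'),Z,Y')$.
   - (c) Concatenate, in time order, the routes of $A_\pi$ and the $P_i$ with $W_i\notin U_\pi$. Call the result $Q_\pi$, and let $c(\pi)$ be the sum of the gains of these routes.
4. Choose $\pi$ maximizing $\beta c(\pi)-2|U_\pi|$.
5. Return $\mathrm{Trim}(Q_\pi,W,Y)$.

The flower solver runs $\mathrm{Fill}([0,L],K,S)$ for every shift, and returns the best of these routes and $P_0$. There are fewer than $M^2n$ shifts. The recursion has depth at most $2+\log n$ and branching $2^{O(M^4)}$. This gives the following bound.

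**Proposition 3.6** *The flower solver uses $N^{O(M^4)}$ calls to $\mathrm{Chain}$ and other operations.*

For the analysis, fix a competing flower $O$. Keep at most $n$ of its petals that together serve all its requests.

**Choosing the shift:** A grid *cuts* a petal if it has a point in the petal's interior. For $|I|>\delta_0$, let $\sigma(I)$ be the largest $\delta_j$, $0\le j\le K$, such that $G_j$ cuts $I$. Discard a petal if $|I|\le\delta_0$ or $\sigma(I)>M|I|$. Let $\Lambda$ be the total length discarded, and let $\Sigma$ be the sum of $\sigma(I)$ over the surviving petals.

The petals with $|I|\le\delta_0$ have total length at most $L/M$. Any other petal contains at most $2|I|/\delta_0$ multiples of $\delta_0$. For a uniformly random shift and $0\le j\le K$, it is therefore cut by $G_j$ with probability at most $2|I|/\delta_j$. As the grids are nested, it is discarded with probability at most $2/M$.

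Only one $\delta_j$ lies in $(|I|,M|I|]$. So the expected contribution of $I$ to $\Sigma$ is at most $|I|+\delta_j\cdot2|I|/\delta_j=3|I|$. We may thus fix a shift with

$$\beta\Lambda+8\Sigma\le3\beta L/M+24L. \tag{5}$$

**The reference plans:** We define a tree of triples $(W,j,\mathcal I)$, where $\mathcal I$ is a set of surviving petals contained in $W$. The root has $W=[0,L]$, $j=K$ and all surviving petals. Triples with $j=0$ are leaves. They have $\mathcal I=\emptyset$, because surviving petals are longer than $\delta_0$.

Let $j\ge1$. A petal of $\mathcal I$ is *large* if its length is at least $\delta_{j-3}$. There are at most $M^3$ large petals. A petal is *crossing* if $G_{j-1}$ cuts it. A crossing petal has $\delta_{j-1}\le\sigma(I)\le M|I|$, so it has length at least $\delta_{j-2}$ and is large.

Divide $W$ into *blocks* at all marks that are not interior to a large petal. Each large petal lies in one block. A block is *special* if it contains a crossing petal.

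The *reference plan* $\pi^*$ replaces the cells that overlap a special block in positive length. Its direct intervals are the special blocks. Its recursive intervals are the maximal remaining intervals within each replaced cell.

The children of the triple are the recursive intervals and the cells not replaced, each at level $j-1$ and with the petals of $\mathcal I$ that it contains. A petal whose interior avoids the special blocks is not crossing, and so belongs to a child. Every other petal is either a large petal contained in a special block, or is not large. We call petals of the last kind *lost*.

Leaves have cost zero. The *cost* of any other triple is

$$4|U_{\pi^*}|+\beta\cdot(\text{total length of its lost petals})+(\text{total cost of its children}).$$

Neither the tree nor the costs depend on the sets $Y$ arising in the algorithm.

**Lemma 3.7** *The root has cost at most $4L+8\Sigma+4\beta L/M$.*

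**Proof.** Consider a special block $Z$ at level $j$, containing $m\ge1$ large petals. Choose a crossing petal $I_Z$ in it. Then $|Z|\ge m\delta_{j-3}$ and $|Z|\ge\delta_{j-2}$.

The large petals leave at most $m+1$ gaps in $Z$. No gap has a mark in its interior, so the gaps have total length at most $2m\delta_{j-4}\le2|Z|/M$. A lost petal that overlaps $Z$ lies in a gap or has an endpoint of $Z$ in its interior. There are at most two of the latter kind, of total length at most $2\delta_{j-3}\le2|Z|/M$. Thus $Z$ accounts for lost length at most $4|Z|/M$.

The cells overlapping $Z$ have total length at most $|Z|+2\delta_{j-1}\le|Z|+2\sigma(I_Z)$.

The children of a triple overlap neither its special blocks nor each other. So the special blocks of the *entire tree* have disjoint interiors. Their total length is at most $L$, and the petals $I_Z$ are distinct. Summing over them proves the lemma. □

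The bound of Lemma 3.7 does not depend on the depth of the recursion. The next lemma shows that the algorithm loses no more than this cost, even when it chooses plans other than the reference plans.

**Lemma 3.8** *Let $(W,j,\mathcal I)$ be a triple of cost $\kappa$. For every $Y\supseteq S$, the route $Q=\mathrm{Fill}(W,j,Y)$ satisfies*

$$f_{Y\cup Q}(\mathcal I)\le\beta f_Y(Q)+\kappa.$$

**Proof.** We use induction on $j$, and the case $j=0$ is trivial. If step 5 drops a request, then (3) and (4) give $f_Y(\mathcal I)\le\beta|W|\le\beta f_Y(Q)$.

So assume that $Q=Q_\pi$ for the chosen plan $\pi$. List the parts of $Q$ in the order in which they were computed. The gain of each was measured against a set containing $Y$ and all earlier parts. Hence $c(\pi)\le f_Y(Q)$.

Let $A^*=A_{\pi^*}$. We bound the marginal value of $\mathcal I$ with respect to $Y\cup P\cup A^*$ by splitting $\mathcal I$ into three kinds of petals.

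- The petals of a child contribute at most its cost plus $\beta$ times the gain of its route, by induction.
- The large petals of a special block contribute at most $\beta$ times the gain of its route. If Trim dropped nothing, this is the guarantee of Chain, since there are at most $M^3$ of them. Otherwise it follows from (3) and (4).
- The lost petals contribute at most $\beta$ times their length, by (3).

Adding these bounds gives

$$f_{Y\cup P\cup A^*}(\mathcal I)\le\beta c(\pi^*)+\kappa-4|U_{\pi^*}|. \tag{6}$$

Because of trimming, each route $P_i$ and each route of $A^*$ has gain at most twice the length of its interval. The route $Q$ contains every $P_i$ with $W_i\notin U_\pi$. Therefore

$$f_{Y\cup Q}(P\cup A^*)\le f_{Y\cup Q}(P)+f_{Y\cup P}(A^*)\le2|U_\pi|+2|U_{\pi^*}|. \tag{7}$$

Combining (6) and (7) by Fact 2.1, and then using the choice made in step 4, we obtain

$$f_{Y\cup Q}(\mathcal I)\le2|U_\pi|+\big(\beta c(\pi^*)-2|U_{\pi^*}|\big)+\kappa\le\beta c(\pi)+\kappa\le\beta f_Y(Q)+\kappa.\qquad\square$$

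**Lemma 3.9** *The flower solver has ratio at most $\beta+88+21\beta/M$.*

**Proof.** Let $Q$ be the route for the shift fixed in (5). Apply (3) to the discarded petals, and Lemmas 3.7 and 3.8 to the others. This gives

$$\begin{aligned}f(O)&\le f(S)+f_S(Q)+f_{S\cup Q}(O)\\&\le L+(\beta+1)f(Q)+\beta\Lambda+4L+8\Sigma+4\beta L/M\\&\le(\beta+1)f(Q)+(29+7\beta/M)L.\end{aligned}$$

Since $L\le3f(P_0)$, the better of $Q$ and $P_0$ has the stated ratio. □

### 3.5 The Approximation Ratio

**Proof of Theorem 1.1(a).** For $0\le i\le d$ we construct an $\alpha_i$-solver for routes of height at most $i$, with $\alpha_i=1+111i$. For $i=0$, try each request, traveling by shortest paths and serving it as early as possible.

Let $i<d$, so that $\alpha_i+2\le M$. Lemma 3.4 provides Chain with $\beta=\alpha_i+2$, and this covers concatenations of at most three routes. Lemma 3.9 covers flowers with ratio at most $\beta+109=\alpha_{i+1}$. The solver for height $i+1$ runs Chain, also runs the flower solver when its two end nodes coincide, and returns the better route.

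By Lemma 3.3, the solver for height $d$ gives a $2\alpha_d=O(\log\tau)$ approximation. Each height multiplies the running time by $N^{O(M^4)}$, for a total of $N^{O(dM^4)}=N^{O(\log^5\tau)}$. □

## 4 Applications

### 4.1 Few Sites and Multiple Time Windows

Suppose that the requests occupy $w\ge2$ sites of an arbitrary directed graph. Replace the graph by the complete graph on these sites and $s,t$, with shortest path lengths. Then $\tau\le w+2$, and we obtain an $O(\log w)$ approximation in time $N^{O(\log^5w)}$. Theorem 1.1(b), applied to a path, shows that this ratio is tight even on a line.

The model also covers customers with several listed windows, each with its own integer profit, where only the most profitable visit counts [6]. Create one request per window. The reward is then a sum of maxima and is submodular. This problem therefore has an $O(\log\tau)$ approximation in the time of Theorem 1.1(a), for any number of customers and windows.

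### 4.2 The Optimal Ratio of a Network

We now prove Theorem 1.1(b). Let $T$ be a subcubic subtree of $H$ with $\tau$ nodes. In this section let $d=\lfloor\log_4\tau\rfloor$. We may assume $d\ge1$, since no ratio is below one. Let $h$ be a large integer.

**Lengths:** In a subcubic tree with $k\ge4$ nodes, the largest branch at a centroid has between $k/4$ and $k/2$ nodes. So some edge splits the tree into two subtrees with at least $k/4$ nodes each. Call $T$ the *cluster* of level $d$. Split each cluster of level $j\ge1$ in this way into two clusters of level $j-1$. Each cluster of level $j$ has at least $4^j$ nodes.

Set $b_0=0$, $\Delta_0=\tau$, and

$$\Delta_j=2\Delta_{j-1}+b_{j-1}+1,\qquad b_j=h(b_{j-1}+\Delta_j),\qquad B=b_d+2\Delta_d.$$

The edge splitting a cluster of level $j$ has length $b_{j-1}+1$. The other edges of $T$ have length $1$, and all remaining edges of $H$ have length $B+1$. Lengths are symmetric, and clusters of level $j$ have diameter at most $\Delta_j$. Let $s=t$ be any node of $T$.

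**Requests:** A *gadget* of level $j$ is placed on a cluster of level $j$ at a time $x$. For $j=0$ it is a single request at a node of the cluster, with window $[x,x]$ and zero service time. For $j\ge1$ it has $h$ *slots*, at the times $x+i(b_{j-1}+\Delta_j)$ for $0\le i<h$. Each slot holds two child gadgets placed at the time of the slot, one on each of the two subclusters. All windows of the gadget lie in $[x,x+b_j]$.

The instance consists of one gadget placed on $T$ at time $\Delta_d$. It has $n=(2h)^d$ requests and two properties.

- No feasible route serves requests from both children in a slot. Their times differ by at most $b_{j-1}$, and the edge separating them is longer.
- If one child is chosen in each slot, recursively from the root, then one feasible route serves all chosen requests. Two consecutive chosen requests lie in different slots of their lowest common gadget, say of level $j$, and so are at least $\Delta_j$ apart in time.

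**Rewards:** Let $\eta=1/d$ and $\psi(z)=z-z^2/4$. For $x,y\in[0,1]$ define

$$\Phi(x,y)=\psi(x+y)+\tfrac14\max\{0,x-y-\eta\}^2.$$

Its partial derivatives are

$$\Phi_x=\max\Big\{1-\frac{x+y}2,\ 1-y-\frac\eta2\Big\},\qquad\Phi_y=\min\Big\{1-\frac{x+y}2,\ 1-x+\frac\eta2\Big\}.$$

Both are non-negative and nonincreasing in each variable. Also $\Phi(0,0)=0$ and $\Phi(1,1)=1$.

It follows that $\Phi(x(A),y(A))$ is monotone and submodular whenever $x(\cdot)$ and $y(\cdot)$ are monotone and submodular with values in $[0,1]$. Indeed, adding an element to a larger set increases both arguments by no more, and starts from a point where both derivatives are no larger.

In each slot, independently and uniformly at random, declare one child *good* and the other *bad*. We define two functions $f^\Gamma,g^\Gamma$ with values in $[0,1]$ for each gadget $\Gamma$. At level $0$ both indicate whether the request is present. At higher levels,

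$$f^\Gamma=\Phi\Big(\frac1h\sum_{\Gamma'\text{ good}}f^{\Gamma'},\ \frac1h\sum_{\Gamma'\text{ bad}}f^{\Gamma'}\Big),\qquad g^\Gamma=\psi\Big(\frac1h\sum_{\Gamma'}g^{\Gamma'}\Big),$$

where $\Gamma'$ ranges over the children of $\Gamma$. Let $f$ and $g$ be the functions of the root. Both are monotone and submodular, since $\psi$ is increasing and concave on $[0,2]$. The function $g$ does not depend on the random choices.

All values at level $j$ are multiples of $1/F_j$, where $F_0=1$ and $F_j=4(hdF_{j-1})^2$. Multiplying by $F_d$ makes the rewards integers. For fixed $H$, both $F_d$ and $B$ are polynomial in $n$. We continue with the unscaled functions.

**Lemma 4.1** *The following hold.*

*(i) For every outcome, some feasible route has $f$-value at least $1/2$.*

*(ii) Every feasible route has $g$-value at most $4/(d+4)$.*

*(iii) For every fixed set $A$, $\Pr[f(A)\ne g(A)]\le n\exp(-h/(2d^2))$.*

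**Proof.** For (i), choose the good child in every slot. Since $\Phi(x,0)\ge x-\eta/2$, the value at the root is at least $1-d\eta/2=1/2$.

For (ii), we show that $g^\Gamma\le4/(j+4)$ at level $j$. This holds for $j=0$. For $j\ge1$, at most one child per slot has nonzero value, so the argument of $\psi$ is at most $4/(j+3)$. Now use $\psi(z)\le z/(1+z/4)$.

For (iii), consider a gadget of positive level. Let $\bar x$ and $\bar y$ be the averages of $g^{\Gamma'}(A)$ over its good and its bad children. Then $\bar x-\bar y$ is an average of $h$ independent variables in $[-1,1]$ of mean zero. By Hoeffding's inequality, it exceeds $\eta$ with probability at most $\exp(-h\eta^2/2)$. There are fewer than $n$ such gadgets. If $\bar x-\bar y\le\eta$ for all of them, induction on the level gives $f^\Gamma(A)=g^\Gamma(A)$ for every $\Gamma$. □

**Proof of Theorem 1.1(b).** Take $c=1/(2d)$, so that $n^c=\sqrt{2h}$. Fix the random bits of an algorithm that makes at most $\exp(n^c)$ queries, and run it with the oracle $g$. Its queries and the set served by its output are then fixed.

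By Lemma 4.1(iii) and a union bound, $f$ agrees with $g$ on all these sets with probability $1-o(1)$ as $h\to\infty$. In that event the algorithm produces the same output with the oracle $f$. By (ii), this output has value at most $4/(d+4)$.

Since $f\le1$, for large $h$ there is an outcome $f$ on which the expected value of the algorithm, over its own random bits, is at most $5/(d+4)$. By (i), its ratio is at least $(d+4)/10\ge(\log\tau)/20$. □

### 4.3 Classes of Networks

If a longest simple path of $H$ has $p$ nodes, then $p\le\tau(H)\le3^p$. The two parts of Theorem 1.1 therefore give a dichotomy, which needs no closure assumption on the class.

**Theorem 4.2** *For integer valued monotone submodular rewards in the value oracle model, SOP-TW has a polynomial time constant factor approximation on a class of networks if and only if the simple paths in the class have a bounded number of nodes.*

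These are exactly the classes of bounded treedepth. Deleting a node of a subcubic tree leaves at most three components, so $\tau(H)\le3^{\mathrm{td}(H)}$, where $\mathrm{td}$ denotes treedepth. Our ratio is thus always $O(\mathrm{td}(H))$.

On trees this is tight. Every tree of treedepth $k$ contains a subcubic subtree of treedepth $\Omega(k)$ [9], and a tree with $m$ nodes has treedepth at most $1+\log m$. Hence the optimal ratio on every fixed tree is $\Theta(\mathrm{td}(H))$. On other graphs it can be exponentially smaller than the treedepth, as the clique shows.

## 5 Conclusions

In the value oracle model, the approximability of SOP-TW on a fixed network is the logarithm of the size of its largest subcubic subtree, up to constants that we have not tried to optimize. The exponent of our running time depends on $\tau$. Can ratio $O(\log\tau)$ be achieved with an absolute exponent, perhaps using the search method of [3]?

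Our lower bound uses general submodular rewards and time windows. It leaves open which parameter of the network governs additive rewards. It also leaves open which classes of networks admit a constant factor for submodular orienteering without time windows.
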